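\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Unit root process with copula-dependent innovations. Random drift, mixing and trend stationarity.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the Markov process $Y_t=Y_{t-1}+\xi_t$ in which the innovations are identically distributed and a time-invariant copula links $Y_{t-1}$ to $\xi_t$. We assume that the copula has a positive density and that the innovations have a density and a finite mean. Let $A(u)$ be the integral of $\xi_t$ over the event that $Y_{t-1}$ is below its $u$-quantile. We find the limit of the local dynamics and prove that the process is $\beta$-mixing if and only if $A$ lies strictly above its chord. Under a mild regularity condition, together with either a moment of order greater than one or a stochastically monotone copula, $Y_t/t$ converges almost surely to a drift which is in general random. Its quantile function is the slope of the convex minorant of $A$. Under a further non-degeneracy condition, this drift decides whether the path is asymptotically stationary around a deterministic trend or behaves locally as a random walk. Both outcomes can have positive probability, even with gaussian innovations and a copula arbitrarily close to independence.
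\end{abstract}

\section{Introduction}

In this paper we describe the long-run behavior of the unit root process $Y_t=Y_{t-1}+\xi_t$ when the innovations have a common distribution $H$ and the level $Y_{t-1}$ is tied to $\xi_t$ by a copula $C$ that does not change with time. We assume throughout that $C$ has a positive density and that $H$ has a density and a finite mean $\mu$.

These are the $C$-convolution based processes of Cherubini et al. (2011, 2016). In contrast with the stationary copula-based chains of Chen and Fan (2006) and Beare (2010), their transition kernel depends on the current marginal distribution, which solves a nonlinear recursion. If $C$ and $H$ are gaussian, the recursion involves only the variance. Gobbi and Mulinacci (2017a) use this fact to obtain autocorrelations, mixing and least squares asymptotics for the stable autoregression. Gobbi and Mulinacci (2017b) show that a negative correlation makes even the gaussian unit root process $\beta$-mixing, and Gobbi (2016) explores the effect of negative dependence by simulation. This work raises two questions. Which dependence structures stabilize a unit root? And what does a trajectory look like in the other cases?

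The answers depend on a single function. Let $U$ be the rank of the level in its own distribution, let $\xi$ be the next innovation, and put $A(u)=\E[\xi\one_{\{U\le u\}}]$. Let $B$ be the greatest convex minorant of $A$, and call \emph{gaps} the components of $\{A>B\}$. We prove the following.
\begin{enumerate}
\item As $t\to\infty$, the dynamics started from a rank in a gap approaches a stationary Markov chain around a deterministic trend. From almost every other rank it approaches a random walk (Theorem \ref{local}).
\item The process is $\beta$-mixing if and only if $A(u)>\mu u$ for all $0<u<1$ (Theorem \ref{mixing}).
\item Under either of the conditions (S1), (S2) of Section \ref{sec5}, $Y_t/t$ converges almost surely to a random variable $Z$ distributed as $B'(U)$ (Theorem \ref{slln}). The conditions cover the usual copula families as soon as $\E|\xi|^p<\infty$ for some $p>1$. For the stochastically monotone ones a finite mean suffices.
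\item If moreover every gap is a maximal interval of linearity of $B$, then $Z$ selects the regime. With probability $|\{A>B\}|$ the path is asymptotically trend stationary. Otherwise it is locally a random walk with drift $Z$ (Theorem \ref{paths}).
\end{enumerate}
Since Nelson and Plosser (1982), trend stationarity and difference stationarity have been treated as rival specifications. Here they are two random outcomes of one specification. In Example \ref{cubic} their probabilities are $3/4$ and $1/4$, however weak the dependence is.

The closest mathematical results come from other fields. The recursion for the marginals is a randomized form of the transport-collapse scheme of Brenier (1984) for a conservation law with flux $A$. The convex minorant solves the Riemann problem for that law and the chord condition is Oleinik's, so the convergence in distribution of $Y_t/t$ (Proposition \ref{weak}) is to be expected. Decompositions into several waves are known for viscous and nearest-neighbor equations under smoothness and genericity assumptions (Henkin and Polterovich, 1999; Henkin, 2007). Convergence to a single wave is proved by Jourdain and Reygner (2013) for rank-based diffusions, and by Greenberg et al. (1996) and Stolyar (2020) for forward jumps of finite variance whose rate decreases with the rank. We borrow from this literature the $L^1$ contraction of Crandall and Tartar (1980) and the idea of exploiting its strictness (Osher and Ralston, 1982; Greenberg et al., 1996). Our first two theorems need no smoothness, no monotonicity and no second moment, and they allow infinitely many gaps. The last two concern single paths, which the marginals do not determine. Their nearest analogue known to us is the random speed of a second class particle in the exclusion process (Ferrari and Kipnis, 1995; Mountford and Guiol, 2005).

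The plan is the following. Section \ref{sec2} presents the model and Section \ref{sec3} identifies its limit regimes. Section \ref{sec4} deals with mixing and autocorrelations. Section \ref{sec5} contains the strong law and the classification of the paths. Section \ref{sec6} draws the consequences for least squares, and Section \ref{sec7} closes the paper.

\section{The model}\label{sec2}

For a standard random walk, $Y_t/t$ tends to $\mu$, no centering makes $(Y_t)_t$ tight, and the process is not mixing. Each of these properties can fail when the innovation depends on the level.

Let $H$ be a distribution function with density $h$ and finite mean $\mu$, and let $C$ be a copula with an almost everywhere positive density $c$. \emph{These assumptions are in force in every statement below.} We choose $c$ positive everywhere and such that $\int_0^1c(u,v)\,dv=1$ for all $u\in[0,1]$. We denote by $(U,\xi)$ a pair with density
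$$k(u,x)=c(u,H(x))\,h(x).$$

\begin{definition}
The unit root process with dependent innovations generated by $(C,H)$ is given by $Y_0=0$ and
$$Y_{t+1}=Y_t+\xi_{t+1},\qquad t\ge0,$$
where, given $(U_0,Y_1,\dots,Y_t)$, the innovation $\xi_{t+1}$ has density $k(U_t,\cdot)$. Here $U_0$ is uniform on $(0,1)$ and $U_t=F_t(Y_t)$ for $t\ge1$, with $F_t$ the distribution function of $Y_t$.
\end{definition}

By induction $F_t$ is continuous for $t\geq1$ and $(U_t,\xi_{t+1})$ is distributed as $(U,\xi)$. Thus $(Y_t)_t$ is the Markov process with $\xi_t\sim H$ and copula $C$ between each level and the next innovation. If $Q_t$ is the quantile function of $Y_t$, then $Y_t=Q_t(U_t)$ a.s. and $Y_{t+1}$ is distributed as $Q_t(U)+\xi$.

Set
$$m(u)=\E[\xi\mid U=u],\qquad A(u)=\int_0^um(s)\,ds .$$
Hoeffding's covariance formula gives
\begin{equation}\label{hoeff}
A(u)-\mu u=\int_\R\big[uH(x)-C(u,H(x))\big]\,dx .
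\end{equation}
Let $B$ be the greatest convex minorant of $A$ on $[0,1]$ and $b$ its right derivative. The gaps are the components of the open set $\{A>B\}$, and $K=\{u\in(0,1):A(u)=B(u)\}$ is the contact set. We write $|\cdot|$ for Lebesgue measure. On a gap $I$ the function $b$ equals the constant $v_I=|I|^{-1}\int_Im$, while $b=m$ a.e. on $K$. In particular $\|b\|_p\le\|\xi\|_p$ for $p\geq1$.

\begin{example}\label{gauss}
For the gaussian copula with parameter $\rho$ and $H=N(0,\sigma^2)$ we have $m=\rho\sigma\Phi^{-1}$. If $\rho<0$ the whole of $(0,1)$ is a gap. If $\rho\ge0$ there is no gap.
\end{example}

\begin{example}\label{cubic}
Let $c(u,v)=1+\theta(6u^2-6u+1)(2v-1)$ with $0<\theta<1$. Spearman's rho and Kendall's tau both vanish. With $\kappa=\theta\,\E[\xi(2H(\xi)-1)]>0$ we find
$$m(u)=\mu+\kappa(6u^2-6u+1),\qquad A(u)=\Big(\mu-\frac\kappa8\Big)u+2\kappa u\Big(u-\frac34\Big)^2 .$$
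Since $A$ is strictly convex on $[3/4,1]$, the only gap is $(0,3/4)$.
\end{example}

We shall use two classical facts. First, let $X,X'$ be integrable with quantile functions $Q,Q'$, and let $V$ be uniform on $(0,1)$, all on one probability space. For $\psi\geq0$ convex and $f$ bounded and nondecreasing (Cambanis et al., 1976),
\begin{equation}\label{rearr}
\int_0^1\psi(Q-Q')\le\E\,\psi(X-X'),\qquad \E[f(V)X]\le\int_0^1fQ .
\end{equation}
Second, the convolution powers of a probability density $g$ satisfy $\|g^{*j}(\cdot-a)-g^{*j}\|_1\to0$ for every $a$ (see Thorisson, 2000, Chapter 3). Hence
\begin{equation}\label{spread}
\|g^{*j}*\chi\|_1\underset{j\to\infty}\longrightarrow\Big|\int\chi\Big|\qquad\text{for all }\chi\in L^1(\R).
\end{equation}

\begin{proposition}\label{weak}
We have $\|Q_t-tb\|_1=o(t)$. If $\E|\xi|^p<\infty$ with $1<p\le2$, then $\|Q_t-tb\|_p^p=O(t)$.
\end{proposition}
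\begin{proof}
On a gap $(u_-,u_+)$ we have $\int_u^{u_+}(m-b)=B(u)-A(u)\le0$, with equality at $u=u_-$. Integrating over level sets, first for bounded $f$ and then by truncation, we get
\begin{equation}\label{sign}
\int_0^1f\cdot(m-b)\le0
\end{equation}
whenever $f$ is nondecreasing on each gap and the integrand is integrable.

Let $r_t=Q_t-tb$ and $\zeta=\xi-b(U)$. The function $r_t$ is nondecreasing on each gap. If $\psi\geq0$ is convex and $\psi(x+y)\le\psi(x)+\psi'(x)y+\omega(y)$, then (\ref{rearr}) and (\ref{sign}) give
$$\int\psi(r_{t+1})\le\E\,\psi(r_t(U)+\zeta)\le\int\psi(r_t)+\E\,\omega(\zeta).$$
With $\psi(x)=\sqrt{M^2+x^2}$ we obtain $\|r_t\|_1\le M+t\,\E\min(\zeta^2/M,2|\zeta|)$, and the last expectation vanishes as $M\to\infty$. For the second claim take $\psi(x)=|x|^p$ and $\omega(y)=2|y|^p$.
\end{proof}

\section{Limit regimes}\label{sec3}

In this section we look at $F_t$ through windows of bounded width. The limits need not be proper distribution functions, so we work in the set $\mathcal M$ of all nondecreasing $G:\R\to[0,1]$. If $G$ has limits $u_\pm$ at $\pm\infty$ and generalized inverse $G^{-1}$, put
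$$\Psi G(y)=\int_\R\int_0^{G(y-x)}k(u,x)\,du\,dx=u_-+\Pb\big(u_-<U<u_+,\ G^{-1}(U)+\xi\le y\big).$$
Then $F_{t+1}=\Psi F_t$. The map $\Psi$ preserves order, commutes with translations and fixes the constants. The function $\Psi G$ is continuous and has the same limits as $G$. By dominated convergence, $G_n\to G$ a.e. implies $\Psi G_n\to\Psi G$ pointwise, hence locally uniformly. By Fubini's theorem $G-\Psi G$ is integrable and
\begin{equation}\label{cons}
\int_\R(G-\Psi G)=A(u_+)-A(u_-).
\end{equation}
We say that $G,G'$ are \emph{ordered} if $G\le G'$ a.e. or $G\ge G'$ a.e.

\begin{lemma}\label{order}
Let $G,G'\in\mathcal M$.
\begin{enumerate}
\item[(i)] We have $\Psi^j(G\vee G')\ge\Psi^jG\vee\Psi^jG'$. If equality holds a.e. for all $j$, then $G,G'$ are ordered.
\item[(ii)] If $G,G'$ are nonconstant, have the same limits, and $G,G'(\cdot+w)$ are ordered for every $w$, then $G'$ is a.e. equal to a translate of $G$.
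\end{enumerate}
\end{lemma}
\begin{proof}
(i) The inequality holds because $\Psi$ preserves order. Suppose that $G_1\ge G_2$, with strict inequality a.e. on $\{\varphi>0\}$ for some probability density $\varphi$. Since $c>0$, we get $\Psi G_1>\Psi G_2$ on $\{\varphi*h>0\}$.

If $G,G'$ are not ordered, take densities $\varphi,\varphi'$ carried by $\{G>G'\}$ and $\{G'>G\}$. By induction, $\Psi^j(G\vee G')$ exceeds both $\Psi^jG$ and $\Psi^jG'$ a.e. on $\{\varphi*h^{*j}>0\}\cap\{\varphi'*h^{*j}>0\}$. By (\ref{spread}) applied to $\varphi-\varphi'$, this set has positive measure for large $j$.

(ii) The sets $\{w:G'(\cdot+w)\ge G\text{ a.e.}\}$ and $\{w:G'(\cdot+w)\le G\text{ a.e.}\}$ are closed and cover $\R$. Letting $w\to\mp\infty$ shows that neither is the whole line. Hence they intersect.
\end{proof}

A \emph{wave} on $J=(u_-,u_+)$ is a continuous $G\in\mathcal M$ with limits $u_-<u_+$ such that $\Psi G=G(\cdot-v)$ for some $v$. By (\ref{cons}), $v$ must be $v_J=|J|^{-1}\int_Jm$. To a wave we associate the homogeneous Markov chain
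\begin{equation}\label{chain}
X_{i+1}=X_i+x_{i+1}-v_J,\qquad x_{i+1}\text{ having conditional density }k(G(X_i),\cdot).
\end{equation}
The wave equation says that $\pi=dG/|J|$ is invariant for this chain.

\begin{lemma}\label{waves}
Let $G$ be a wave on $J=(u_-,u_+)$.
\begin{enumerate}
\item[(i)] $G$ is strictly increasing, and every wave on $J$ is a translate of $G$.
\item[(ii)] On $J$, the function $A$ lies strictly above its chord between $u_-$ and $u_+$.
\item[(iii)] The chain (\ref{chain}) with $X_0\sim\pi$ is $\beta$-mixing.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The support of $\pi$ is stable under the addition of points of $\mathrm{supp}\,H-v_J$. This set is uncountable. It contains points of both signs, because $v_J$ is the mean of a law equivalent to $H$. The closed additive semigroup that it generates is therefore an uncountable closed group, that is, $\R$. So $G$ is strictly increasing.

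If $G'$ is another wave on $J$, then $\Psi^j(G\vee G')\ge(G\vee G')(\cdot-jv_J)$, and by (\ref{cons}) the difference has integral zero. By Lemma \ref{order}(i), $G,G'$ are ordered. The same is true for all translates of $G'$, and Lemma \ref{order}(ii) applies.

(ii) For $u\in J$, the function $G$ and the constant $u$ are not ordered. So for some $j$ the inequality $\Psi^j(G\vee u)\ge(G\vee u)(\cdot-jv_J)$ is strict on a set of positive measure. By (\ref{cons}), $A(u_+)-A(u)<v_J(u_+-u)$.

(iii) The $j$-step law $P^j(y,\cdot)$ is equivalent to the law with density $h^{*j}(\cdot-y+jv_J)$. By (\ref{spread}) and the fact preceding it, for all $y,y'$ the laws $P^j(y,\cdot)$ and $P^j(y',\cdot)$ are not mutually singular for some $j$. For a chain with this property and an invariant probability $\pi$, Doob's theorem in the form of Kulik and Scheutzow (2015) gives $\|P^j(y,\cdot)-\pi\|_{TV}\to0$ for $\pi$-a.e. $y$. Integrating with respect to $\pi$ gives $\beta$-mixing.
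\end{proof}

\begin{lemma}\label{limits}
If $t_n\to\infty$ and $F_{t_n}(y_n+\cdot)\to G$ a.e., with $G$ nonconstant, then $G$ is a wave.
\end{lemma}
\begin{proof}
Fix $w$ and put $F_t'=F_{t+1}(\cdot+w)$, so that $F'_{t+1}=\Psi F'_t$. Let $a_t=\int(F_t\vee F_t'-F_t)<\infty$. By (\ref{cons}),
$$0\le\int\big[\Psi^j(F_t\vee F'_t)-\Psi^jF_t\vee\Psi^jF'_t\big]=a_t-a_{t+j}.$$
Thus $a_t$ decreases, and the right-hand side tends to $0$. By Fatou's lemma, $G$ and $\Psi G(\cdot+w)$ give equality in Lemma \ref{order}(i), so they are ordered. Since $w$ is arbitrary, Lemma \ref{order}(ii) shows that $G$ is a translate of the continuous function $\Psi G$.
\end{proof}

Consider a family of disjoint intervals $J$, each carrying a wave $G_J$. We define a law $\Pb^*$ for a sequence $(u,x_1,x_2,\dots)$ as follows. The variable $u$ is uniform on $(0,1)$.
\begin{itemize}
\item If $u$ lies in no $J$, the $x_i$ are i.i.d. with density $k(u,\cdot)$, and we set $u_i=u$.
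\item If $u\in J$, they are the innovations of the chain (\ref{chain}) started at $X_0=G_J^{-1}(u)$, and we set $u_i=G_J(X_i)$.
\end{itemize}
Under $\Pb^*$ each pair $(u_i,x_{i+1})$ is distributed as $(U,\xi)$. In general many such families exist. The next theorem says that the process always selects the family of the gaps. We write $d_t=Q_t-Q_{t-1}$.

\begin{theorem}\label{local}
Every gap $I$ carries a wave $G_I$. Fix $u_I\in I$, normalize $G_I(0)=u_I$ and put $\tau_t^I=Q_t(u_I)$. Let $\Pb^*$ be the law associated with the gaps. Then, as $t\to\infty$:
\begin{enumerate}
\item[(i)] $Q_t(u)-\tau^I_t\to G_I^{-1}(u)$ for $u\in I$, and $\tau^I_{t+1}-\tau^I_t\to v_I$;
\item[(ii)] for every $j$, the law of $(U_t,\xi_{t+1},\dots,\xi_{t+j})$ converges in total variation to the $\Pb^*$-law of $(u,x_1,\dots,x_j)$, and $(U_t,U_{t+j})$ converges in distribution to $(u,u_j)$;
\item[(iii)] $\sup_u\big|\int_u^1(d_t-b)\big|\to0$.
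\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: subsequential limits.} Call a sequence of times tending to infinity \emph{regular} if there are disjoint open intervals $J$, called clusters, with waves $G_J$ and constants $\tau_t^J$, such that along the sequence
$$F_t(\tau_t^J+\cdot)\to G_J\ \text{ for each }J,\qquad F_t(Q_t(u)+\cdot)\to u\ \text{ for }u\notin\textstyle\bigcup_J\bar J .$$

Every sequence of times tending to infinity has a regular subsequence. Indeed, we may assume that $Q_t(r')-Q_t(r)$ converges in $[0,\infty]$ for all rationals $r<r'$ in $(0,1)$. Say that $r,r'$ are equivalent if the limit is finite. The classes are intervals of rationals. Let the clusters be the interiors of the convex hulls of the classes with more than one point, and put $\tau^J_t=Q_t(r_J)$ for some rational $r_J\in J$. By Helly's theorem we may assume that each $F_t(\tau_t^J+\cdot)$ converges a.e. By construction, the limit tends to the endpoints of $J$ at $\pm\infty$, and by Lemma \ref{limits} it is a wave. If $u\notin\bigcup\bar J$ and $u'\ne u$, there are two inequivalent rationals between $u$ and $u'$. Hence $|Q_t(u')-Q_t(u)|\to\infty$, which gives the second requirement.

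In Steps 2--4, $t$ runs along a regular sequence and $\Pb^*$ refers to its clusters. As $G_J$ is strictly increasing, $Q_t(u)-\tau_t^J\to G_J^{-1}(u)$ on $J$. So for a.e. $u$ we have $F_t(Q_t(u)+\cdot)\to G_u$, where $G_u$ is either the constant $u$ or the translate of $G_J$ with $G_u(0)=u$. Define
$$\bar m=v_J\ \text{ on each cluster }J,\qquad \bar m=m\ \text{ elsewhere}.$$

\emph{Step 2: the convergences in (ii) hold along the sequence.} Put $s_i=x_1+\dots+x_i$. For $t\geq1$ the vector $(U_t,\xi_{t+1},\dots,\xi_{t+j})$ has density $\prod_{i<j}k(u_i^t,x_{i+1})$, where
$$u_i^t=F_{t+i}(Q_t(u)+s_i)\longrightarrow\Psi^iG_u(s_i)=u_i .$$
Suppose that the densities with $j$ factors converge in $L^1$, which is trivial for $j=0$. Choose a continuous, compactly supported $\tilde k$ on $[0,1]\times\R$ with $\|k-\tilde k\|_1<\varepsilon$. The rank $u_j^t$ is uniform under the law at time $t$, and $u_j$ is uniform under $\Pb^*$. Therefore replacing $k$ by $\tilde k$ in the next factor changes each density by less than $\varepsilon$ in $L^1$. After the replacement, the densities converge in $L^1$ by the induction hypothesis and dominated convergence. This proves the first claim of (ii). The second follows from it and from $u_j^t\to u_j$.

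\emph{Step 3: $\int\gamma\,d_{t+1}\to\int\gamma\,\bar m$ for every continuous $\gamma$ on $[0,1]$.} Let $\chi(z,x)=\one_{\{z\ge0\}}-\one_{\{z\ge x\}}$. For every $w$,
\begin{equation}\label{flux}
F_t(y)-F_{t+1}(y+w)=\E\,\chi(y-Y_t,\ \xi_{t+1}-w).
\end{equation}
Let $\bar\gamma(a,a')=\int_0^1\gamma(a+s(a'-a))\,ds$. By Fubini's theorem and (\ref{flux}) with $w=0$,
$$\int_0^1\gamma(u)d_{t+1}(u)\,du=\int_\R\int_{F_{t+1}(y)}^{F_t(y)}\gamma(u)\,du\,dy=\E\int_0^\xi\bar\gamma(F_t,F_{t+1})(Q_t(U)+z)\,dz .$$
This tends to $\E\int_0^\xi\bar\gamma(G_U,\Psi G_U)(z)\,dz$. The ranks outside the clusters contribute the integral of $\gamma m$ over these ranks. The same computation, read backwards for $G_J$, shows that the event $\{U\in J\}$ contributes
$$\int_\R\int_{G_J(y-v_J)}^{G_J(y)}\gamma(u)\,du\,dy=v_J\int_J\gamma .$$

\emph{Step 4: a quantity common to all regular sequences.} Applying (\ref{rearr}) to $Q_s(U)+\xi$ and $Q_{s-1}(U)+\xi$, we see that for convex $\psi\geq0$
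\begin{equation}\label{mono}
\int\psi(d_{s+1})\le\int\psi(d_s)\qquad\text{for all }s\ge1 .
\end{equation}
So $\|d_s-w\|_1$ decreases to a limit $e(w)$ along the full sequence of times. We claim that
\begin{equation}\label{ew}
e(w)=\|\bar m-w\|_1\qquad\text{for all }w.
\end{equation}
Step 3 gives $e(w)\ge\|\bar m-w\|_1$. For the converse fix $j$. The $L^1$ distance between two quantile functions equals that between the distribution functions, and $\|\chi(\cdot,x)\|_1=|x|$. Hence, by (\ref{flux}) at time $t+j$ and Step 2,
$$e(w)\le\|d_{t+j+1}-w\|_1=\big\|\E^*\chi(\cdot-Q_t(u)-s_j,\ x_{j+1}-w)\big\|_1+o(1).$$
Convergence in total variation is enough here, since the last innovation has the integrable law $H$ under both measures.

We split the expectation according to $u$. For $u$ outside the clusters, the conditional expectation is a translate of $k(u,\cdot)^{*j}*\chi_u$, where $\chi_u=\int\chi(\cdot,x-w)k(u,x)\,dx$ has integral $m(u)-w$. For $u\in J$ we have $Q_t(u)+s_j=\tau_t^J+jv_J+X_j+o(1)$. Since $\|\chi(\cdot-a,x)-\chi(\cdot,x)\|_1\le2\min(|a|,|x|)$, dominated convergence allows us to drop these $o(1)$ terms in all clusters at once. By stationarity, the contribution of $J$ then has norm $\|G_J-\Psi G_J(\cdot+w)\|_1=|J|\,|v_J-w|$. Therefore
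$$e(w)\le\sum_J|J|\,|v_J-w|+\int_{(0,1)\setminus\bigcup J}\|k(u,\cdot)^{*j}*\chi_u\|_1\,du .$$
The last integrand is bounded by $\E[|\xi-w|\mid U=u]$, and by (\ref{spread}) it tends to $|m(u)-w|$ as $j\to\infty$. This proves (\ref{ew}).

\emph{Step 5: the clusters are the gaps.} The function $\bar A(u)=\int_0^u\bar m$ is obtained from $A$ by replacing its graph over each cluster with the chord. Hence $\bar A\ge B$. By Lemma \ref{waves}(ii), the clusters are the components of $\{A>\bar A\}$. In particular each cluster lies in a gap.

By Proposition \ref{weak}, the Ces\`aro means of $\int(1-u)d_s(u)\,du$ tend to $\int(1-u)b(u)\,du=\int B$. By Steps 1 and 3 there is thus one regular sequence with $\int\bar A\le\int B$. For that sequence $\bar m=b$, so that $e(w)=\|b-w\|_1$.

Now take any regular sequence. By (\ref{ew}), $\|\bar m-w\|_1=\|b-w\|_1$ for all $w$. We have $\bar m=m=b$ a.e. on $K$. On each gap $I$ the function $\bar m$ has average $v_I$, so $\int_I|\bar m-w|\ge\int_I|b-w|$. Equality must then hold for every gap, and the choice $w=v_I$ gives $\bar m=v_I$ a.e. on $I$. Thus $\bar A=B$, and the clusters are exactly the gaps.

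By Lemma \ref{waves}(i) the limits found above do not depend on the regular sequence, so they hold as $t\to\infty$. This gives (ii) and the first part of (i). The second part follows from $F_{t+1}(\tau_t^I+\cdot)\to G_I(\cdot-v_I)$. Finally, $(d_t)_t$ is uniformly integrable by (\ref{mono}), so Step 3 implies (iii).
\end{proof}

\section{Mixing properties and autocorrelations}\label{sec4}

For $s<t$ let $\beta(s,t)$ be the total variation distance between the joint law of $((Y_r)_{r\le s},(Y_r)_{r\ge t})$ and the product of its two marginals. The process is $\beta$-mixing if $\sup_t\beta(t,t+j)\to0$ as $j\to\infty$. It is strongly mixing if the same holds for the supremum of $|\Pb(E\cap E')-\Pb(E)\Pb(E')|$ over events of the past and of the future. By the Markov property, $\beta(s,t)$ can be computed from the law of $(Y_s,Y_t)$ alone.

\begin{theorem}\label{mixing}
The following conditions are equivalent:
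\begin{enumerate}
\item[(a)] $A(u)>\mu u$ for all $u\in(0,1)$;
\item[(b)] $(Y_t-\tau_t)_t$ is tight for some deterministic sequence $(\tau_t)_t$;
\item[(c)] $(Y_t)_t$ is $\beta$-mixing;
\item[(d)] $(Y_t)_t$ is strongly mixing.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (a) says that $I=(0,1)$ is a gap, so it implies (b) by Theorem \ref{local}(i). Under (b), Lemma \ref{limits} produces a wave on $(0,1)$, and Lemma \ref{waves}(ii) gives (a).

Assume (a). By Theorem \ref{local}(ii) the density of $(U_t,Y_{t+i}-Y_t)$ converges in $L^1$. By Theorem \ref{local}(i) and the continuity of translations in $L^1$, the law of $(U_t,Y_{t+i}-\tau^I_{t+i})$ converges in total variation to that of $(G_I(X_0),X_i)$. So $\beta(t,t+i)$ tends to the $i$-th coefficient of the stationary chain. Given $\varepsilon>0$, Lemma \ref{waves}(iii) then provides $i$ and $t_0$ such that $\beta(s,s+i)<\varepsilon$ for $s\ge t_0$. For $j\ge t_0+i$ and all $t$,
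$$\beta(t,t+j)\le\beta(t+j-i,t+j)<\varepsilon .$$
This is (c), which implies (d).

If (a) fails, there is a point $a\in K$. Under $\Pb^*$ the ranks $u$ and $u_j$ lie on the same side of $a$. By Theorem \ref{local}(ii), $\Pb(U_t<a<U_{t+j})\to0$ as $t\to\infty$, for each $j$. All strong mixing coefficients are then at least $a(1-a)$, and (d) fails.
\end{proof}

For the gaussian model, (a) reduces to the condition $\rho<0$ of Gobbi and Mulinacci (2017b). In general, its role is played by negative quadrant dependence.

\begin{corollary}
A copula with positive density generates a $\beta$-mixing process for every absolutely continuous $H$ with finite mean if and only if $C(u,v)\le uv$ everywhere and, for each $u\in(0,1)$, the inequality is strict for some $v$.
\end{corollary}
\begin{proof}
Sufficiency follows from (\ref{hoeff}) and the continuity of $H$. If $C(u,v)=uv$ for all $v$, then $A(u)=\mu u$. If $C(u,v)>uv$, let $H$ be uniform on $[-v,0]\cup[M,M+1-v]$. For large $M$ the integral in (\ref{hoeff}) is negative.
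\end{proof}

Under a slightly stronger condition the trend is exactly linear.

\begin{proposition}\label{linear}
Let $\E\xi^2<\infty$ and $A(u)-\mu u\ge\varepsilon u(1-u)$ for some $\varepsilon>0$ and all $u$. The latter holds, in particular, if $m$ is nonincreasing and not a.e. constant. Then $Y_t-\mu t$ converges in distribution.
\end{proposition}
\begin{proof}
The particular case follows from the concavity of $A$. We may take $\mu=0$. By Fubini's theorem,
$$\E Y_{t+1}^2-\E Y_t^2=\E\xi^2+2\int_0^1Q_tm=\E\xi^2-2\int_\R A(F_t(y))\,dy .$$
Hence $\liminf_t\int A(F_t)<\infty$. By Fatou's lemma the wave $G$ on $(0,1)$ satisfies $\int G(1-G)<\infty$, so it has a finite mean. Let $W$ be the quantile function of its centered translate. Since $W(U)+\xi$ is distributed as $W(U)$, (\ref{rearr}) gives $\int\psi(Q_t-W)\le\int\psi(-W)$ for all convex $\psi\geq0$. The functions $Q_t-W$ are thus uniformly integrable, and they have mean zero. By Theorem \ref{local}(i), $(Q_t-W)(u)-(Q_t-W)(u')\to0$ for all $u,u'$. It follows that $Q_t-W\to0$ in $L^1$.
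\end{proof}

\begin{proposition}
If $\E\xi^2<\infty$, then $\delta_j=\lim_t\mathrm{corr}(\xi_t,\xi_{t+j})$ exists for every $j\geq1$, and
$$\delta_j\underset{j\to\infty}\longrightarrow\frac{\mathrm{Var}\,b(U)}{\mathrm{Var}\,\xi}.$$
\end{proposition}
\begin{proof}
The products $\xi_t\xi_{t+j}$ are uniformly integrable, so their means tend to $\E^*[x_1x_{1+j}]$. Given $u\in K$, the product $x_1x_{1+j}$ has mean $m(u)^2=b(u)^2$ a.e. Given that $u$ lies in a gap $I$, its mean is bounded by $\E[\xi^2\mid U\in I]$ and tends to $v_I^2$ by Lemma \ref{waves}(iii). Hence $\E^*[x_1x_{1+j}]\to\E\, b(U)^2$.
\end{proof}

Unless $b$ is constant, the innovations therefore remain correlated at arbitrarily long lags. The next section identifies the common factor that is responsible.

\section{The random drift and the classification of the paths}\label{sec5}

Proposition \ref{weak} concerns only the marginals. It leaves open whether $Y_t/t$ settles down along a path or keeps moving through the support of $b(U)$. We prove that it settles down under either of the following conditions, stated for suitable versions of the conditional laws.
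\begin{enumerate}
\item[(S1)] $\E|\xi|^p<\infty$ for some $p>1$, and on every compact subinterval of $(0,1)$ the function $m$ has finite $q$-variation for some $q\in[1,\infty)$. That is, the sums $\sum_i|m(a_i)-m(a_{i-1})|^q$ over its partitions are bounded.
\item[(S2)] $m$ is continuous on $(0,1)$, and the law of $\xi$ given $U=u$ is stochastically monotone in $u$, in either direction.
\end{enumerate}
The requirement on $m$ in (S1) holds if $m$ is locally H\"older or locally of bounded variation. For the gaussian, Student, Frank, Gumbel and positive-parameter Clayton copulas, $c(\cdot,v)$ is locally Lipschitz uniformly in $v$. For these families $m$ is thus locally Lipschitz for every $H$ with finite mean.

\begin{theorem}\label{slln}
Assume (S1) or (S2). Then $Y_t/t$ converges almost surely and in $L^1$ to a random variable $Z$ distributed as $b(U)$.
\end{theorem}
\begin{proof}
Put $Z_t=Y_t/t$. As averages of identically distributed integrable variables, the $Z_t$ are uniformly integrable. In view of Proposition \ref{weak}, it is enough to prove that $Z_t$ converges a.s. in $[-\infty,\infty]$.

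\emph{Case (S1).} Inside a gap the conditional drift $m(U_t)$ can be far from $Z_t$. We deal with this by using test functions that are flat near the slopes of the gaps where $m$ oscillates appreciably.

We may assume $p\le2$. With $\lambda=1-1/p$, Proposition \ref{weak} reads
\begin{equation}\label{rate}
\|Z_t-b(U_t)\|_p=O(t^{-\lambda}).
\end{equation}
Let $f\in C^2(\R)$ with $0\le f'\le1$, where $f'$ is supported in a compact interval containing neither $b(0+)$ nor $b(1-)$. For small $\varepsilon_0>0$ the set $S=\{u:\mathrm{dist}(b(u),\mathrm{supp}f')\le\varepsilon_0\}$ lies in a compact subinterval of $(0,1)$. Let $q$ be the corresponding exponent. Every gap that meets $S$ is contained in $S$.

For a large integer $n$ put $\eta=n^{-\lambda/2}$ and $\delta=\eta^{1/(q+1)}$. Let $V$ be the set of slopes of the gaps in $S$ on which the oscillation of $m$ exceeds $\delta$. Then $V$ has $O(\delta^{-q})$ points, and
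\begin{equation}\label{small}
|m(u)-b(u)|\le\delta\qquad\text{for a.e. }u\in S\text{ with }b(u)\notin V .
\end{equation}
Define $f_n$ by $f_n(-\infty)=f(-\infty)$ and
$$f_n'(z)=f'(z)\min\big\{1,(\mathrm{dist}(z,V)/\eta-1)^+\big\}.$$
We have $\|f_n-f\|_\infty=O(\eta\delta^{-q})=O(\delta)$. Moreover $0\le f_n'\le1$, and $f_n'$ has Lipschitz constant $O(1/\eta)$. The Taylor remainder $f_n(z+y)-f_n(z)-f_n'(z)y$ is therefore $O(|y|^p/\eta)$. Since $Z_{t+1}-Z_t=(\xi_{t+1}-Z_t)/(t+1)$ and $\|Z_t\|_p\le\|\xi\|_p$, for $n\le t<2n$ we can write
$$f_n(Z_{t+1})-f_n(Z_t)=\frac{f_n'(Z_t)(\xi_{t+1}-m(U_t))}{t+1}+\frac{f_n'(Z_t)(m(U_t)-Z_t)}{t+1}+R_t,$$
with $\sum_{n\le t<2n}\E|R_t|=O(n^{1-p}/\eta)=O(\eta)$.

The first terms on the right are martingale differences with $L^p$ norm $O(1/n)$. By the inequalities of von Bahr--Esseen and Doob, the largest absolute value of their partial sums has expectation $O(n^{-\lambda})$.

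Consider the second terms. If $|Z_t-b(U_t)|\le\eta$ and $f_n'(Z_t)\ne0$, then $U_t\in S$ and $b(U_t)\notin V$, so (\ref{small}) applies. By (\ref{rate}), the event $|Z_t-b(U_t)|>\eta$ has probability $O(\eta^p)$. H\"older's inequality gives
$$\E\big|f_n'(Z_t)(m(U_t)-Z_t)\big|\le\|b(U_t)-Z_t\|_1+\delta+\|m-b\|_p\,O(\eta^{p-1}).$$

Collecting the estimates, we find $\varepsilon>0$ such that
$$\E\max_{n\le t\le2n}|f(Z_t)-f(Z_n)|=O(n^{-\varepsilon}).$$
Summing over $n=2^i$ shows that $f(Z_t)$ converges a.s. For each compact interval with rational endpoints that avoids $b(0+)$ and $b(1-)$, take one nonconstant $f$ with $f'$ supported in it. If $\liminf Z_t<\limsup Z_t$, one of these countably many sequences $f(Z_t)$ would fail to converge. Hence $Z_t$ converges a.s.

\emph{Case (S2), increasing.} We may construct the process as $\xi_{t+1}=g(U_t,\epsilon_{t+1})$, where the $\epsilon_t$ are i.i.d. uniform and the conditional quantile function $g(u,\cdot)$ is nondecreasing in $u$. Here $b=m$.

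Let $f$ be bounded and nondecreasing and $t\geq1$. The variable $Q_{t-1}(U_t)+\xi_{t+1}$ has quantile function $Q_t$, so by (\ref{rearr})
$$\int fQ_t\ge\E\big[f(U_{t+1})(Y_{t+1}-d_t(U_t))\big]=\int fQ_{t+1}-\E[f(U_{t+1})d_t(U_t)].$$
Thus $\int fd_{t+1}\le\E[f(U_{t+1})d_t(U_t)]$. For $t\le N$ the function $f_{t,N}(u)=\E[f(U_N)\mid U_t=u]$ is again nondecreasing. We can therefore iterate and obtain $\int fd_N\le\int f_{t,N}d_t$.

Take $a_1<a<a_2$ with $m(a_1)<m(a)<m(a_2)$, and $f=\one_{(a,1]}$. Put $\eta_n=\sup_{s\ge n}\sup_u|\int_u^1(d_s-m)|$, which tends to $0$ by Theorem \ref{local}(iii). The functions $f$ and $f_{t,N}$ are nondecreasing, take values in $[0,1]$ and have the same integral. Hence, for $n\le t\le N$,
$$\int|f-f_{t,N}|\,|m-m(a)|=\int(f-f_{t,N})\,m\le2\eta_n .$$
Restricting the integral to $(a_1,a)$ and to $(a,a_2)$, we get $f_{t,N}(a_1)\le M\eta_n$ and $f_{t,N}(a_2)\ge1-M\eta_n$, with $M$ independent of $n,t,N$.

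Now $(f_{t,N}(U_t))_{t\le N}$ is a nonnegative martingale. By optional stopping, for large $n$ the probability that $U_t$ passes from below $a_1$ to above $a_2$ during $[n,N]$ is at most $M\eta_n/(1-M\eta_n)$. Let $N\to\infty$ and then $n\to\infty$, and let $a_1,a,a_2$ range over the rationals. By continuity of $m$, we get $m(\liminf U_t)=m(\limsup U_t)$ a.s., where $m(0)$ and $m(1)$ stand for the one-sided limits.

Finally, compare $\xi_t$ with the i.i.d. sequences $g(r,\epsilon_t)$, for $r$ rational or $r=0+,1-$. Kolmogorov's strong law yields
$$m(\liminf U_t)\le\liminf Z_t\le\limsup Z_t\le m(\limsup U_t)\quad\text{a.s.}$$

\emph{Case (S2), decreasing.} Now $g$ is nonincreasing in $u$. We may take $\mu=0$, so that $b=0$. Choose $a\in(0,1)$ with $m(a)\le0$. By Proposition \ref{weak} and monotonicity, $Q_t(a)=o(t)$. Splitting the path at the last time $t\le T$ with $U_t\le a$, if there is one, we get
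$$Y_T\le\max_{t\le T}Q_t(a)^++\max_{t\le T}|\xi_t|+\max_{0\le s\le T}\sum_{s<t\le T}g(a,\epsilon_t).$$
The second term is a.s. $o(T)$ by the Borel--Cantelli lemma, and so is the third by Kolmogorov's law. Hence $\limsup Z_t\le0$ a.s. The lower bound is symmetric.
\end{proof}

In particular, under (S1) or (S2), the sample mean of the innovations is consistent for $\mu$ if and only if $A(u)\ge\mu u$ for all $u$.

We can now attach the regimes of Section \ref{sec3} to events that do not depend on time. Call a gap $I$ \emph{isolated} if $b\ne v_I$ a.e. outside $I$, that is, if $\bar I$ is a maximal interval on which $B$ is affine. Put
$$\Omega_I=\{Z=v_I\},\qquad\Omega_0=\{Z\ne v_I\text{ for every gap }I\},\qquad K_0=\{u:b(u)\ne v_I\text{ for every gap }I\}.$$

\begin{theorem}\label{paths}
Assume (S1) or (S2), and let $j\geq1$.
\begin{enumerate}
\item[(i)] Let $I$ be an isolated gap, and let $(X_i)_i$ be the stationary $\beta$-mixing chain of the wave $G_I$. Then $\Pb(\Omega_I)=|I|$. Conditionally on $\Omega_I$, the vector $(Y_{t+i}-\tau^I_{t+i})_{0\le i\le j}$ converges in distribution to $(X_0,\dots,X_j)$. For bounded continuous $f$,
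$$\frac1T\sum_{t=1}^Tf(Y_t-\tau^I_t,\dots,Y_{t+j}-\tau^I_{t+j})\longrightarrow\E f(X_0,\dots,X_j)\quad\text{in probability on }\Omega_I .$$
\item[(ii)] We have $\Pb(\Omega_0)=|K_0|$. If this is positive then, conditionally on $\Omega_0$, the law of $(U_t,\xi_{t+1},\dots,\xi_{t+j})$ converges in total variation to the law with density $|K_0|^{-1}\one_{K_0}(u)\prod_ik(u,x_i)$, and $m(U_t)\to Z$ in probability. For any random variables $\tau_t$ with $\tau_{t+1}-\tau_t\to Z$ in probability, and any $R>0$,
$$\frac1T\#\{t\le T:|Y_t-\tau_t|\le R\}\longrightarrow0\quad\text{in probability on }\Omega_0 .$$
\item[(iii)] Let $L$ be the distribution function of $Z$. On the event that $Z$ is not an atom of $L$, we have $U_t\to L(Z)$ a.s. On the same event, for bounded measurable $f$,
$$\frac1T\sum_{t=1}^Tf(\xi_{t+1},\dots,\xi_{t+j})\longrightarrow\int_{\R^j}f(x)\prod_{i=1}^jk(L(Z),x_i)\,dx\quad\text{in probability}.$$
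\end{enumerate}
If all gaps are isolated, $\Omega_0$ and the events $\Omega_I$ partition the sample space, and the trend stationary case (i) has total probability $|\{A>B\}|$.
\end{theorem}
\begin{proof}
The probabilities follow from the law of $Z$. By Proposition \ref{weak} and Theorem \ref{slln}, $b(U_t)\to Z$ in probability, and all these variables have the same law. Approximating a bounded Borel function $\varphi$ by bounded continuous ones in $L^1$ of that law, we get
\begin{equation}\label{lusin}
\E|\varphi(b(U_t))-\varphi(Z)|\to0 .
\end{equation}
In particular $\Pb(\Omega_I\triangle\{U_t\in I\})\to0$ for an isolated gap, and $\Pb(\Omega_0\triangle\{U_t\in K_0\})\to0$. The limits of the conditional laws in (i) and (ii) now follow from Theorem \ref{local}. Since $K_0\subset K$, we have $m=b$ a.e. on $K_0$, and so $m(U_t)\to Z$ in probability on $\Omega_0$.

Let $f_t$ be the summand in (i) and $\bar f$ the claimed limit. For fixed $N$,
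$$\lim_{t\to\infty}\E\Big[\Big|\frac1N\sum_{i<N}f_{t+i}-\bar f\Big|\ \Big|\ \Omega_I\Big]=\E\Big|\frac1N\sum_{i<N}f(X_i,\dots,X_{i+j})-\bar f\Big| .$$
The right-hand side vanishes as $N\to\infty$ by the ergodic theorem. Averaging over $t\le T$ proves (i).

To complete (ii), let $N_t$ be the number of $i<N$ with $|Y_{t+i}-\tau_{t+i}|\le R$. If both $i$ and $i+l$ are counted, then $|Y_{t+i+l}-Y_{t+i}-l\,m(U_t)|\le2R+1$, except on a part of $\Omega_0$ whose probability vanishes as $t\to\infty$. Hence
$$\limsup_{t\to\infty}\E[N_t^2\one_{\Omega_0}]\le N+2N\sum_{l=1}^{N}\Pb^*\big(u\in K_0,\ |x_1+\dots+x_l-l\,m(u)|\le2R+1\big).$$
The concentration function of a nondegenerate random walk tends to zero, so this bound is $o(N^2)$. We conclude by averaging $N_t/N$ over $t\le T$ and letting $N\to\infty$.

For (iii), note that $U_t=F_t(tZ_t)$ and that $z\mapsto F_t(tz)$ converges weakly to $L$. So $U_t\to L(Z)$ a.s. on the event that $L$ is continuous at $Z$. If $b(u)$ is not an atom of $L$, then $u\in K_0$ and $u=L(b(u))$. Put $\bar f(u)=\int f(x)\prod_ik(u,x_i)\,dx$. By (\ref{lusin}), $\bar f(U_t)\to\bar f(L(Z))$ in probability on the event under consideration. The averaging argument used for (i) now applies, with $\bar f(U_t)$ in place of $\bar f$ and with the i.i.d. limit of (ii).
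\end{proof}

Consider Example \ref{cubic} with $\E|\xi|^p<\infty$ for some $p>1$, for instance with gaussian innovations. With probability $3/4$ the drift is exactly $\mu-\kappa/8$ and the path is asymptotically stationary around a deterministic trend. With probability $1/4$ the drift is continuously distributed on $(\mu-\kappa/8,\mu+\kappa)$, and the innovations have the limit frequencies of an i.i.d. sequence. These probabilities depend neither on $\theta$ nor on $H$.

In Example \ref{gauss} with $\rho>0$ we get $Z\sim N(0,\rho^2\sigma^2)$. Along a path, the innovations have the limit frequencies of an i.i.d. $N(Z,(1-\rho^2)\sigma^2)$ sequence, although each of them is $N(0,\sigma^2)$.

\section{The least squares estimator}\label{sec6}

The OLS estimator of the autoregressive coefficient, $\hat\phi_T=\sum_{t=1}^TY_tY_{t-1}/\sum_{t=1}^TY_{t-1}^2$, satisfies
\begin{equation}\label{ols}
T(\hat\phi_T-1)=\frac{T\big(Y_T^2-\sum_{t=1}^T\xi_t^2\big)}{2\sum_{t=1}^TY_{t-1}^2}.
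\end{equation}
For centered i.i.d. innovations with finite variance, this statistic has the nondegenerate limit of Dickey and Fuller (1979). With dependent innovations it can behave quite differently.

\begin{proposition}
\begin{enumerate}
\item[(i)] Under (S1) or (S2), $T(\hat\phi_T-1)\to3/2$ a.s. on $\{Z\ne0\}$.
\item[(ii)] If $\mu=0$, $\E\xi^2<\infty$ and $A>0$ on $(0,1)$, then $T(\hat\phi_T-1)\to-\infty$ in probability.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Since $\E|\xi|<\infty$, we have $\sum_t\E\min(\xi_t^2/t^2,1)<\infty$. So $\sum_t\xi_t^2/t^2<\infty$ a.s., and $\sum_{t\le T}\xi_t^2=o(T^2)$ by Kronecker's lemma. Now insert $Y_t\sim tZ$ in (\ref{ols}).

(ii) By Proposition \ref{weak}, the centered variables $Y_t/\sqrt t$ are bounded in $L^2$. By Theorem \ref{mixing}(b), they differ from a deterministic sequence by $o_P(1)$. Hence they tend to $0$ in probability.

Let $\psi(x)=((|x|-\varepsilon\sqrt T)^+)^2$. By Taylor's formula and (\ref{sign}),
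$$\E\psi(Y_{t+1})-\E\psi(Y_t)\le\E\big[\xi_{t+1}^2\one_{\{|Y_t|\vee|Y_{t+1}|>\varepsilon\sqrt T\}}\big].$$
The right-hand side tends to $0$ as $T\to\infty$, uniformly in $t<T$. Since $x^2\le2\psi(x)+2\varepsilon^2T$ and $\varepsilon$ is arbitrary, $\max_{t\le T}\E Y_t^2=o(T)$. Thus $Y_T^2=o_P(T)$ and $\sum_{t\le T}Y_{t-1}^2=o_P(T^2)$. By mixing, $T^{-1}\sum_{t\le T}\min(\xi_t^2,1)$ tends in probability to $\E\min(\xi^2,1)>0$. The claim follows from (\ref{ols}).
\end{proof}

In case (ii) the Dickey--Fuller coefficient test rejects with probability tending to one, although the autoregressive coefficient equals one.

\section{Concluding remarks}\label{sec7}

For a copula with positive density and absolutely continuous, integrable innovations, the function $A$ and its convex minorant govern the long run of the unit root process. They determine the limit regimes and decide whether the process is mixing. Under (S1) or (S2) they also give the law of the almost sure drift. When the gaps are isolated, they give the probability that a path is asymptotically trend stationary.

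The results have the following limits. The trends $\tau^I_t$ have increments tending to $v_I$, but we have proved that they can be taken exactly linear only in the setting of Proposition \ref{linear}. The random walk regime is described through windows of fixed length and time averages, and not through a functional central limit theorem. If a gap is not isolated, Theorem \ref{local} still applies, but the drift no longer identifies the regime, and we do not know whether a path then changes regime forever. We also do not know whether the strong law holds without (S1) and (S2).

\end{document}
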